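\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\title{Exact Scalar Representation of the Set--Valued Biconjugate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathcal{P}^{\vartriangle}}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\idif}{\mathbin{-^{\negmedspace\centerdot}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\icr}{icr}
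\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

\begin{abstract}
The biconjugate of a set--valued function is an intersection of half--spaces given by the biconjugates of its scalarizations. These half--spaces need not touch its values. We show that, for any countable set of arguments, the intersection can be restricted to directions in which scalarization commutes with biconjugation and the half--spaces do touch. The pre--image space is assumed to be metrizable and the admissible directions to span a Banach space compatible with the duality. No interior point is needed. For Banach image spaces the condition on the directions is also necessary. Necessary and sufficient conditions are given as well for all arguments at once and for arbitrary locally convex spaces. Strong duality results without continuity assumptions follow.

{\bf Classcode:} 49N15, 54C60, 46B10, 90C46
\end{abstract}

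\section{Introduction}

This paper sharpens the biconjugation theorem for set--valued functions and determines how far the sharper form is valid.

Schrage \cite[Theorem 4.5]{Schrage} proved that the biconjugate $g^{**}$ of a set--valued function $g$ is its closed convex hull, and that it can be computed from the scalarizations $\vp_{g,z^*}$ by
\begin{equation}\label{eq:intro}
g^{**}(x)=\bigcap_{z^*\in C^-}\{z\in Z\mid \vp_{g,z^*}^{**}(x)\le -z^*(z)\}.
\end{equation}
The proper case goes back to Hamel \cite[Theorem 2]{Hamel09}. In that case it is enough to use the nonzero elements of the cone $D_g$ of those $z^*$ for which $\vp_{g,z^*}^{**}$ is proper. This is the form in which the theorem is used today, see \cite[Theorem 5.8]{Survey} and \cite[Theorem 2.10]{Ararat}.

Formula \eqref{eq:intro} concerns the intersection only. For a single direction it gives no more than $\vp_{g,z^*}^{**}\le \vp_{g^{**},z^*}$, since a closed function may have scalarizations which are not closed \cite[Example 3.2]{Schrage}. Later work therefore imposes lower semicontinuity of the scalarizations as an extra hypothesis, compare \cite[Theorem 3.8]{Ararat}. It is remarked in \cite[Section 2.2]{HS} that the closed proper scalarizations suffice to represent a proper closed convex function. Taken literally, this is too optimistic: there may be no closed scalarization at all.

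We call a direction exact at $x$ if the above inequality is an equation at $x$ and the corresponding half--space touches $g^{**}(x)$, unless this set is empty. Our main result is that the directions which are exact on a given countable set are dense in $D_g$ and suffice in \eqref{eq:intro}. It requires a metrizable pre--image space and a completeness property of the linear hull of $D_g$. It covers $L^p$ with its natural order for $1<p<\infty$, and $L^\infty$ with the weak$^*$ topology, although the dual cones have no interior points there. If $Z$ is a Banach space, we obtain a dichotomy for each weak$^*$ closed convex cone $D$. Either $D-D$ is a reflexive Banach space and the sharper formula holds whenever $D_g=D$, or some function on the real line with $D_g=D$ has a point without any exact direction.

Section \ref{sec:pre} fixes the notation and provides a support theorem for sublinear functions which need not be lower semicontinuous. Exact directions are introduced in Section \ref{sec:scal}. Section \ref{sec:conj} contains the biconjugation theorem and its converse. In Section \ref{sec:dual}, the support theorem is applied to strong duality.

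\section{Preliminaries; Conjugates and Convex Series}\label{sec:pre}

\subsection{Set--valued functions}

The spaces $X$, $Y$ and $Z$ are real, separated and locally convex, and $\N=\{1,2,\dots\}$. We fix a convex cone $C\subseteq Z$ with $0\in C$ such that $C^-=\{z^*\in Z^*\mid z^*\le 0\text{ on }C\}$ is not $\{0\}$, and put $\PP=\{A\subseteq Z\mid A=A+C\}$. A function $g:X\to\PP$ is convex or closed if its graph is. The graph of $\cl\co g$ is the closed convex hull of the graph of $g$. We call $g$ proper if $\dom g=\{x\mid g(x)\ne\emptyset\}$ is nonempty and $Z$ is not a value of $g$. Following \cite{Schrage}, we write
\begin{align*}
\vp_{g,z^*}(x)&=\inf\{-z^*(z)\mid z\in g(x)\},& A\idif B&=\{z\mid B+z\subseteq A\},\\
H_\alpha(z^*)&=\{z\mid \alpha\le -z^*(z)\},& S_{(x^*,z^*,r)}(x)&=H_{x^*(x)-r}(z^*),
\end{align*}
where $\alpha\in[-\infty,+\infty]$. With $(x^*,z^*,r)$ ranging over $X^*\times C^-\times\R$, the conjugate and the biconjugate are
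\begin{align*}
g^*(x^*,z^*,r)&=\bigcap_{x\in X}\bigl(S_{(x^*,z^*,r)}(x)\idif g(x)\bigr),\\
g^{**}(x)&=\bigcap_{(x^*,z^*,r)}\bigl(S_{(x^*,z^*,r)}(x)\idif g^*(x^*,z^*,r)\bigr).
\end{align*}
For scalar functions, the star denotes the usual Legendre--Fenchel conjugate.

\begin{theorem}[{\cite[Proposition 4.2, Theorem 4.5]{Schrage}}]\label{thm:old}
Every $g:X\to\PP$ satisfies $g^*(x^*,z^*,r)=H_{\vp^*_{g,z^*}(x^*)-r}(z^*)$ and $g^{**}=\cl\co g$, and \eqref{eq:intro} holds for all $x\in X$.
\end{theorem}

We set $\cone A=\{ta\mid t>0,\ a\in A\}$. If $D$ is a convex cone with $0\in D$ and $w\in D$, then $\cone(D-w)$ is a convex cone containing $D$. The intrinsic core of $D$ is
\[
\icr D=\{w\in D\mid \cone(D-w)=D-D\}.
\]
It is invariant under multiplication with positive reals, and $D+\icr D\subseteq\icr D$.

\subsection{Convex series}

A subset $A$ of a Banach space $W$ is called $\sigma$--convex if $\sum_k t_ka_k$ converges to an element of $A$ whenever $a_k\in A$, $t_k\ge0$ and $\sum_kt_k=1$. These are the CS--compact sets of \cite{Jameson}. They are bounded and convex. Bounded closed convex sets and their continuous linear images are $\sigma$--convex.

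Let $A$ be $\sigma$--convex with $0\in A$. The gauge $\gamma_A(w)=\inf\{t>0\mid w\in tA\}$ is sublinear, finite precisely on $\cone A$ and positive except at $0$. Moreover, $\gamma_A(w)<t$ implies $w\in tA$. Applying this to each term of a series, one finds that $\sum_k\gamma_A(b_k)<\infty$ implies the convergence of $\sum_kb_k$ and
\begin{equation}\label{eq:series}
\gamma_A\Bigl(\sum_kb_k\Bigr)\le\sum_k\gamma_A(b_k).
\end{equation}
The next lemma is the standard argument behind the open mapping theorem.

\begin{lemma}\label{lem:baire}
Let $0\in A_1\subseteq A_2\subseteq\dots$ be $\sigma$--convex subsets of a Banach space $W$ with $W=\bigcup_n(A_n-A_n)$. Then there are $n\in\N$ and $\kappa>0$ such that each $w\in W$ can be written as $w=b-b'$ with $\gamma_{A_n}(b),\gamma_{A_n}(b')\le\kappa\|w\|$.
\end{lemma}
\begin{proof}
By Baire's theorem, one of the symmetric convex sets $\cl(A_n-A_n)$ contains a closed ball of radius $2r>0$ about $0$. If $\|w\|\le r$, choose $l_k\in A_n-A_n$ successively with $\|w-\sum_{j\le k}2^{-j}l_j\|\le2^{-k}r$. Then $w=\sum_j2^{-j}l_j\in A_n-A_n$. Take $\kappa=1/r$.
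\end{proof}

\subsection{Sublinear functions}

Let $D$ be a convex cone with $0\in D$. We call $q:D\to\R\cup\{-\infty\}$ sublinear if it is subadditive and $q(tw)=tq(w)$ for $t>0$. If $D$ lies in a Banach space $W$, we say that $q$ is \emph{supported} at $w\in D$ if either $q(w)=-\infty$, or some $m\in W^*$ satisfies $m\le q$ on $D$ and $m(w)=q(w)$. Any subgradient $m$ of $q$ at $w$ has these two properties, as is seen by testing with $2w$ and $w/2$.

\begin{proposition}\label{prop:support}
Let $A$ be a $\sigma$--convex set which contains $0$ and spans the Banach space $W$. Let $D\subseteq W$ be a convex cone containing $A$, and let $q_i$, $i\in\N$, be sublinear functions on $D$, each bounded above on $A$. Then for all $w_0\in D$ and $\eps>0$ there is a point $w\in w_0+\eps A$ at which every $q_i$ is supported.
\end{proposition}
\begin{proof}
Put $K=\cone A$ and $\gamma=\gamma_A$. By Lemma \ref{lem:baire}, applied to the sets $nA$, there is $\kappa>0$ such that each $w\in W$ is the difference of two elements of $K$ of gauge at most $\kappa\|w\|$. If $N_i\ge0$ is an upper bound of $q_i$ on $A$, then
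\begin{equation}\label{eq:upper}
\forall w\in D,\ \forall b\in K:\quad q_i(w+b)\le q_i(w)+N_i\gamma(b).
\end{equation}

\emph{Step 1.} Let $J$ be the set of all $i$ with $\inf_Aq_i=-\infty$. For $i\in J$ and $n\in\N$, choose $a_{in}\in A$ with $q_i(a_{in})\le-n2^{i+n}$, and put
\[
\bar a=\sum_{i\in J}\sum_{n\in\N}2^{-i-n}a_{in}\in A,\qquad w_1=w_0+\tfrac{\eps}{2}\bar a .
\]
As $\bar a-2^{-i-n}a_{in}\in A$, we have $q_i(\bar a)\le N_i-n$ for all $n$. Hence $q_i=-\infty$ on $w_1+K$ for $i\in J$.

For $i\notin J$, enlarge $N_i$ so that $|q_i|\le N_i\gamma$ on $K$. Choose $e\in K$ with $w_1+e\in K$ and put $c=\gamma(w_1+e)+\gamma(e)$. Then
\begin{equation}\label{eq:lower}
\forall a\in K:\quad q_i(w_1+a)\ge q_i(w_1+e+a)-q_i(e)\ge-N_i\bigl(c+\gamma(a)\bigr).
\end{equation}

\emph{Step 2.} Choose $t_i>0$ with $\sum_{i\notin J}t_i(N_i+|q_i(w_1)|)\le1$. By \eqref{eq:upper} and \eqref{eq:lower}, the series $\Phi(a)=\sum_{i\notin J}t_iq_i(w_1+a)$ converges absolutely for $a\in K$, and for $a,b\in K$
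\begin{equation}\label{eq:Phi}
\Phi(0)\le1,\qquad\Phi(a)\ge-c-\gamma(a),\qquad\Phi(a+b)\le\Phi(a)+\gamma(b).
\end{equation}
Fix $\lambda>1+2(1+c)/\eps$. For $a,a'\in K$, write $a'\succeq a$ if $a'-a\in K$ and $\Phi(a')+\lambda\gamma(a'-a)\le\Phi(a)$. This relation is reflexive and transitive. If $a\succeq0$, then $(\lambda-1)\gamma(a)\le1+c$, so $\gamma(a)<\eps/2$ and $\Phi(a)\ge-c-\eps$.

Starting from $a_0=0$, we can thus choose $a_{k+1}\succeq a_k$ with
\[
\Phi(a_{k+1})\le\inf\{\Phi(a')\mid a'\succeq a_k\}+2^{-k}.
\]
The numbers $\Phi(a_k)$ decrease to some $\Phi_\infty\in\R$, and $\lambda\sum_{j\ge k}\gamma(a_{j+1}-a_j)\le\Phi(a_k)-\Phi_\infty$. By \eqref{eq:series}, the sequence $(a_k)$ has a limit $a$ with
\[
\lambda\gamma(a-a_k)\le\Phi(a_k)-\Phi_\infty\qquad(k\ge0).
\]
The last inequality in \eqref{eq:Phi} now gives $\Phi(a)\le\Phi_\infty$, so $a\succeq a_k$ for all $k$. We claim that
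\begin{equation}\label{eq:ekeland}
\forall b\in K:\quad\Phi(a+b)\ge\Phi(a)-\lambda\gamma(b).
\end{equation}
If $b$ violates this, then $a+b\succeq a\succeq a_k$. Hence $\Phi(a+b)\ge\Phi(a_{k+1})-2^{-k}$ for all $k$, and so $\Phi(a+b)\ge\Phi_\infty\ge\Phi(a)$, a contradiction.

\emph{Step 3.} Put $w=w_1+a\in w_0+\eps A$ and let $i\notin J$. Estimating all other terms of $\Phi$ by \eqref{eq:upper}, we deduce from \eqref{eq:ekeland} that
\[
\forall b\in K:\quad t_i\bigl(q_i(w+b)-q_i(w)\bigr)\ge-(\lambda+1)\gamma(b).
\]
Given $w'\in D$, write $w'-w=b-b'$ with $\gamma(b),\gamma(b')\le\kappa\|w'-w\|$. As $w'+b'=w+b$,
\[
q_i(w')\ge q_i(w+b)-N_i\gamma(b')\ge q_i(w)-\kappa\Bigl(N_i+\frac{\lambda+1}{t_i}\Bigr)\|w'-w\|.
\]
The right hand side is a continuous concave function of $w'$ which agrees with $q_i$ at $w$. By the Hahn--Banach theorem, $q_i$ has a subgradient $m\in W^*$ at $w$.
\end{proof}

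For one proper lower semicontinuous function, the density of points of subdifferentiability is the theorem of Br{\o}ndsted and Rockafellar \cite{BR}. Step 2 is the iteration of Bishop--Phelps \cite{BP} and Ekeland \cite{Ekeland}, run along increasing sequences as in Turinici's monotone variational principle \cite{Turinici}. Here, boundedness on $A$ takes the place of lower semicontinuity, and $A$ need not have interior points.

\section{Exact Scalarization of Set--Valued Functions}\label{sec:scal}

Let $g:X\to\PP$ have a nonempty domain. The support function of its graph is
\[
s(x^*,z^*)=\sup\{x^*(x)+z^*(z)\mid x\in X,\ z\in g(x)\}=\vp^*_{g,z^*}(x^*).
\]
We define
\begin{align*}
D_g&=\{z^*\in Z^*\mid\exists x^*\in X^*:\ s(x^*,z^*)<+\infty\},\qquad M_g=D_g-D_g,\\
q_x(z^*)&=-\vp^{**}_{g,z^*}(x)=\inf_{x^*\in X^*}\bigl(s(x^*,z^*)-x^*(x)\bigr).
\end{align*}
Then $D_g$ is a convex cone with $0\in D_g\subseteq C^-$. Each $q_x$ is sublinear on $D_g$ and equals $+\infty$ elsewhere. We regard $z\in Z$ as the evaluation $z^*\mapsto z^*(z)$, so that \eqref{eq:intro} reads
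\begin{equation}\label{eq:polar}
g^{**}(x)=\{z\in Z\mid z\le q_x\text{ on }D_g\}.
\end{equation}
In particular, $g^{**}$ is proper if and only if $D_g\ne\{0\}$.

\begin{definition}\label{def:exact}
A direction $z^*\in D_g\setminus\{0\}$ is \emph{exact} for $g$ at $x\in X$ if
\begin{equation}\label{eq:exact}
\vp^{**}_{g,z^*}(x)=\vp_{g^{**},z^*}(x)
\end{equation}
and, unless $g^{**}(x)=\emptyset$, the infimum defining the right hand side is attained. For $\Omega\subseteq X$, the set of all $z^*\in D_g\setminus\{0\}$ which are exact at every $x\in\Omega$ is denoted by $E_g(\Omega)$.
\end{definition}

By \eqref{eq:polar}, a direction $z^*\in D_g\setminus\{0\}$ is exact at $x$ if and only if
\begin{equation}\label{eq:criterion}
q_x(z^*)=-\infty\quad\text{or}\quad\exists z\in Z:\ z\le q_x\text{ on }D_g,\ \ z^*(z)=q_x(z^*).
\end{equation}
The function $s$ does not change when $g$ is replaced by $g^{**}$, hence neither do $D_g$, $q_x$ and $E_g(\Omega)$. For $z^*\in D_g$, the function $\vp_{g^{**},z^*}$ is convex and has a continuous affine minorant, and its biconjugate is $\vp^{**}_{g,z^*}$. Thus \eqref{eq:exact} holds if and only if $\vp_{g^{**},z^*}$ is lower semicontinuous at $x$.

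\begin{lemma}\label{lem:sphere}
Let $X$ be a Hilbert space. Let $\phi:X\to\R\cup\{+\infty\}$ be bounded below and equal to $+\infty$ outside the closed unit ball. If $\|x\|=1$, then
\[
\phi^{**}(x)=\sup_{\delta>0}\ \inf_{\|x'-x\|<\delta}\phi(x').
\]
\end{lemma}
\begin{proof}
The inequality $\le$ holds as $\phi^{**}$ is a lower semicontinuous minorant of $\phi$. Let $r\in\R$ be smaller than the right hand side. On the unit ball, $1-\langle x',x\rangle\ge\frac12\|x'-x\|^2$. So $x'\mapsto r-c(1-\langle x',x\rangle)$ is a minorant of $\phi$ for large $c$, and $\phi^{**}(x)\ge r$.
\end{proof}

\begin{example}\label{ex:none}
Let $X=\R^2$, $Z=\ell^2$ and $C=\ell^2_+$. Let $\theta$ be a homeomorphic embedding of $\{0,1\}^\N$ into the unit circle. Put $g(\theta(y))=y+C$ if $y$ has finite support, and $g(x)=\emptyset$ at all other points. Then $D_g=C^-$.

Let $w\in\ell^2_+$. The function $y\mapsto\sum_kw_ky_k$ is lower semicontinuous on $\{0,1\}^\N$, and its value at $y$ is the limit of its values at the truncations of $y$. By Lemma \ref{lem:sphere},
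\[
\forall y\in\{0,1\}^\N:\quad\vp^{**}_{g,-w}(\theta(y))=\sum_kw_ky_k.
\]
Taking unit vectors for $w$, we see that each $z\in g^{**}(\theta(y))$ satisfies $z_k\ge y_k$ for all $k$. So $g^{**}(\theta(y))=\emptyset$ if $y$ has infinite support. But for every $w\in\ell^2_+$ there is such a $y$ with $\sum_kw_ky_k<\infty$, and \eqref{eq:exact} fails at $\theta(y)$.

Hence $g^{**}$ is proper, closed and convex, while none of the functions $\vp_{g^{**},z^*}$, $z^*\in C^-$, is closed. The remark in \cite[Section 2.2]{HS} must therefore be read with closed hulls of scalarizations, as in \cite[Corollary 3.4]{Schrage}.
\end{example}

\section{Biconjugation of Set--Valued Functions}\label{sec:conj}

\begin{definition}
A linear subspace $M\subseteq Z^*$ has property (A) if every linear functional on $M$ is the evaluation at a point of $Z$. It has property (B) if it carries a complete norm whose continuous linear functionals are precisely these evaluations.
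\end{definition}

Finite--dimensional subspaces have both properties. If $Z$ is the dual of a Banach space $W$, equipped with the weak$^*$ topology, then every closed subspace of $Z^*=W$ has property (B).

Now let $Z$ be a Banach space. Then (A) means $\dim M<\infty$. If $M$ is a reflexive Banach space in the norm of $Z^*$, then it has property (B). Indeed, its unit ball is weak$^*$ compact, so $M$ is weak$^*$ closed by the Krein--\v{S}mulian theorem. Hence $M=(Z/M_\perp)^*$, where $M_\perp$ is the annihilator of $M$ in $Z$, and $Z/M_\perp$ is reflexive.

\begin{theorem}[Exact Biconjugation Theorem]\label{thm:main}
Let $g:X\to\PP$ be such that $\cl\co g$ is proper, and let $\Omega\subseteq X$. Assume one of the following.
\begin{enumerate}[(a)]
\item $X$ is metrizable, $M_g$ has property {\rm(B)} and $\Omega$ is countable.
\item $X$ is metrizable, $M_g$ has property {\rm(B)} and $\icr D_g\ne\emptyset$.
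\item $M_g$ has property {\rm(A)} and $\icr D_g\ne\emptyset$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\forall x\in X:\quad(\cl\co g)(x)=g^{**}(x)=\bigcap_{z^*\in E_g(\Omega)}\{z\in Z\mid\vp^{**}_{g,z^*}(x)\le-z^*(z)\}.
\end{equation}
In case (a), $E_g(\Omega)$ is dense in $D_g$ for the norm given by {\rm(B)}. In cases (b) and (c), it contains $(\icr D_g)\setminus\{0\}$.
\end{theorem}
\begin{proof}
Write $D=D_g$ and $M=M_g$. By Theorem \ref{thm:old}, only the inclusion $\supseteq$ in the last equation of \eqref{eq:main} is in question. If $z\notin g^{**}(x)$, then by \eqref{eq:polar} there is $w_0\in D$ with
\begin{equation}\label{eq:sep}
w_0(z)>q_x(w_0).
\end{equation}
We may assume $w_0\ne0$, since $q_x(0)<0$ forces $q_x=-\infty$ on $D\neq\{0\}$. To prove \eqref{eq:main}, we have to replace $w_0$ in \eqref{eq:sep} by an element of $E_g(\Omega)$.

In cases (a) and (b), equip $M$ with the norm from (B). Let $(U_n)$ be a decreasing base of absolutely convex $0$--neighborhoods of $X$. The polars $U_n^\circ$ are weak$^*$ compact and cover $X^*$. Put
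\[
A_n=\{w\in M\mid\|w\|\le n,\ \exists x^*\in U_n^\circ:\ s(x^*,w)\le n\}.
\]
The function $s$ is convex and lower semicontinuous on $U_n^\circ\times M$, and a projection along a compact factor is a closed map. So the $A_n$ are bounded, closed and convex. They contain $0$ and increase to $D$. Moreover,
\begin{equation}\label{eq:bounded}
\forall x\in X:\quad\sup_{A_n}q_x\le n+\sup_{x^*\in U_n^\circ}|x^*(x)|<+\infty.
\end{equation}

(a) We have $M=\bigcup_n(A_n-A_n)$, so by Lemma \ref{lem:baire} some $A=A_n$ spans $M$. Let $w_0\in D\setminus\{0\}$ and $\eps>0$. Proposition \ref{prop:support} yields $w_\eps\in w_0+\eps A$ at which all $q_x$ with $x\in\Omega$ are supported. For small $\eps$ we have $w_\eps\ne0$, and then $w_\eps\in E_g(\Omega)$ by (B) and \eqref{eq:criterion}. This proves the density. If $x\in X$ and $z\in Z$ satisfy \eqref{eq:sep}, then by \eqref{eq:bounded} the function $q_x-z$ has an upper bound $N\in\R$ on $A$. Hence for small $\eps$
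\[
q_x(w_\eps)-w_\eps(z)\le q_x(w_0)-w_0(z)+\eps N<0.
\]

(b), (c) Let $w\in\icr D$ and $x\in X$ with $q_x(w)\ne-\infty$. By the algebraic Hahn--Banach theorem, there is a linear functional $m$ on $M$ with $m\le q_x$ on $D$ and $m(w)=q_x(w)$. In case (c), $m$ is an evaluation. In case (b), we have $M=\bigcup_nn(A_n-w)$, so some $A_n$ has an interior point by Baire's theorem. By \eqref{eq:bounded}, $m$ is continuous and thus again an evaluation. Hence $(\icr D)\setminus\{0\}\subseteq E_g(X)$. Finally, if $w_0\neq0$ satisfies \eqref{eq:sep}, then for small $\eps>0$ so does $w_0+\eps w\in(\icr D)\setminus\{0\}$.
\end{proof}

For $\Omega=\emptyset$, formula \eqref{eq:main} is the known one from \cite{Hamel09,Schrage,Survey,Ararat}, and no assumption on $X$ or $D_g$ is needed. Cases (b) and (c) rest on interior point arguments of a classical type, compare \cite{Rockafellar} and \cite[Section 2.7]{Zalinescu}. The main point is case (a), where these are not available.

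\begin{example}\label{ex:Lp}
Let $Z=L^p[0,1]$ with $1<p<\infty$, or $Z=L^\infty[0,1]$ with the weak$^*$ topology, and let $C$ be the positive cone. Let $X$ be metrizable and $\dom g\ne\emptyset$, and assume that all values of $g$ lie in $B+C$ for one bounded set $B$. Then $D_g=C^-$ has an empty intrinsic core, but $M_g=Z^*$ has property (B). So case (a) applies.
\end{example}

\begin{corollary}\label{cor:closed}
Let $g:X\to\PP$ be proper, closed and convex. If (b) or (c) of Theorem \ref{thm:main} holds, or if $X=\R$ and $M_g$ has property {\rm(B)}, then
\[
\forall x\in X:\quad g(x)=\bigcap_{\substack{z^*\in C^-\setminus\{0\},\\ \vp_{g,z^*}\text{ closed and proper}}}\{z\in Z\mid\vp_{g,z^*}(x)\le-z^*(z)\}.
\]
\end{corollary}
\begin{proof}
Take $\Omega=X$ in the first two cases. In the third, let $\Omega$ be the boundary of the interval $\dom g$. For $z^*\in D_g$, the proper convex function $\vp_{g,z^*}$ has domain $\dom g$, so it is lower semicontinuous outside $\Omega$. In each case, $\vp_{g,z^*}$ is closed and proper for all $z^*\in E_g(\Omega)$, and \eqref{eq:main} applies.
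\end{proof}

By Example \ref{ex:none}, $\R$ cannot be replaced by $\R^2$. We next show that the conditions on the cone $D_g$ in Theorem \ref{thm:main} are needed even for the existence of one exact direction. In parts (a) and (b) below, the cone is generated by a weak$^*$ compact convex set. For a Banach space $Z$, this is true of every weak$^*$ closed convex cone in $Z^*$. It is also true of every $D_g$ if $X$ is normed, as one may take the set of all $w$ with $\|w\|\le1$ and $s(x^*,w)\le1$ for some $\|x^*\|\le1$.

We use James' theorem in the following form \cite{James}, \cite[Theorem 1.13.4]{Megginson}. If a Banach space is not reflexive, then there are unit vectors $\xi_n$ and functionals $f_j$ of norm one with $f_j(\xi_n)\ge\frac12$ for $j\le n$ and $f_j(\xi_n)=0$ for $j>n$.

\begin{theorem}[Converse]\label{thm:converse}
Let $D$ be a convex cone with $\{0\}\subsetneq D\subseteq C^-$, and let $M=D-D$. In (a) and (b), assume that $Z$ is a Banach space and that $D=\cone A$ for a weak$^*$ compact convex set $A$ with $0\in A$.
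\begin{enumerate}[(a)]
\item If $M$ is not a reflexive Banach space in the norm of $Z^*$, then there is a proper closed convex $g:\R\to\PP$ with $D_g=D$ and $E_g(\{1\})=\emptyset$.
\item If $\icr D=\emptyset$, then there are a Hilbert space $X$ and a proper closed convex $g:X\to\PP$ with $D_g=D$ and $E_g(X)=\emptyset$.
\item If $M$ lacks property {\rm(A)} or $\icr D=\emptyset$, then there are a locally convex space $X$, a point $x\in X$ and a proper closed convex $g:X\to\PP$ with $D_g=D$ and $E_g(\{x\})=\emptyset$.
\end{enumerate}
\end{theorem}
\begin{proof}
As we may pass to $g^{**}$, the functions constructed need not be closed or convex.

We begin with a construction for (a) and (b). For $u\in A$ and $n\in\N$, the set $A_{u,n}=\co(A\cup(u+nA))\subseteq D$ is weak$^*$ compact and convex. Its polar
\[
Q_{u,n}=\{z\in Z\mid z\le1\text{ on }A_{u,n}\}
\]
belongs to $\PP$. By the bipolar theorem, the support function of $Q_{u,n}$ is the gauge $\gamma_{u,n}$ of $A_{u,n}$. It equals $+\infty$ outside $D$, and $0\le\gamma_{u,n}\le\gamma_A$ on $D$. With $D_u=\bigcup_{t>0}(tu+D)$, we have
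\begin{equation}\label{eq:jump}
\lim_{n\to\infty}\gamma_{u,n}=0\ \text{ on }D_u,\qquad\gamma_{u,n}=\gamma_A\ \text{ on }D\setminus D_u.
\end{equation}
Indeed, if $w\in D_u$ and $\tau>0$ is small, then $w/\tau-u$ lies in $D$, hence in $nA$ for large $n$. If $w\notin D_u$ and $w/\tau\in A_{u,n}$, then the set $u+nA$ has weight zero in the convex combination, so $w/\tau\in A$.

(a) We claim that there are a sequence $(z_n)$ in $Z$, pointwise bounded on $M$, and a countable set $V\subseteq M$ with the following property: $\lim_nv(z_n)$ exists for each $v\in V$, but
\begin{equation}\label{eq:nolimit}
\text{no }z\in Z\text{ satisfies }v(z)=\lim_nv(z_n)\text{ for all }v\in V.
\end{equation}
Let $L=A-A$ and $B_M=\{w\in M\mid\|w\|\le1\}$. The set $L$ is weak$^*$ compact and $M=\bigcup_kkL$. If $B_M\subseteq kL$ for some $k$, then $B_M$ is weak$^*$ compact, and $M$ is weak$^*$ closed by the Krein--\v{S}mulian theorem.

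Suppose first that $M$ is not norm closed. Then there are $v_k\in B_M\setminus kL$. Consider the Banach space of all linear functionals on $M$ which are bounded on $L$, with the norm $\sup_L|m|$. Let $F$ be the closure of the evaluations in this space. Separating $v_k$ from $kL$ by an element of $Z$, we see that the continuous functional $m\mapsto m(v_k)$ on $F$ has norm at least $k$. By the uniform boundedness principle, some $m\in F$ is unbounded on $V=\{v_k\mid k\in\N\}$. Any sequence of evaluations $z_n$ converging to $m$ in $F$ satisfies the claim, because $V$ is norm bounded.

Suppose next that $M$ is norm closed. By Lemma \ref{lem:baire}, $B_M\subseteq kL$ for some $k$. So $M=(Z/M_\perp)^*$, and $Z/M_\perp$ is not reflexive. James' theorem gives a bounded sequence $(z_n)$ in $Z$ and $f_j\in B_M$ with $f_j(z_n)\ge\frac12$ for $j\le n$ and $f_j(z_n)=0$ for $j>n$. Let $f\in B_M$ be a weak$^*$ cluster point of $(f_j)$, so that $f(z_n)=0$ for all $n$. Pass to a subsequence of $(z_n)$ along which every $f_j$ converges, and let $V=\{f,f_1,f_2,\dots\}$. A point $z$ as in \eqref{eq:nolimit} would satisfy $f_j(z)\ge\frac12$ for all $j$ and $f(z)=0$, which is impossible. The claim is proven.

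Enumerate $V$ as $v_k=t_k(a_k-b_k)$ with $t_k>0$ and $a_k,b_k\in A$, and put $u=\sum_k2^{-k-1}(a_k+b_k)\in A$. Then
\begin{equation}\label{eq:dominate}
\pm v_k+2^{k+1}t_ku\in D.
\end{equation}
Define $g(\frac{n}{n+1})=z_n+Q_{u,n}$ for $n\in\N$, and $g=\emptyset$ elsewhere on $\R$. Then $\vp_{g,w}(\frac n{n+1})=-w(z_n)-\gamma_{u,n}(w)$. This is bounded in $n$ if $w\in D$ and equals $-\infty$ otherwise, so $D_g=D$. The function $\ell(w)=\limsup_nw(z_n)$ is finite and sublinear on $M$. By Lemma \ref{lem:sphere} and \eqref{eq:jump},
\[
q_1=\ell\ \text{ on }D_u,\qquad q_1=\ell+\gamma_A\ \text{ on }D\setminus D_u.
\]
Assume that $w$ is exact at $1$. By \eqref{eq:criterion}, there is $z\in Z$ with $z\le q_1$ on $D$ and $w(z)=q_1(w)$. For $d\in D$ and $t>0$ we get $(d+tu)(z)\le\ell(d)+t\ell(u)$, so $z\le\ell$ on $D$. As $\gamma_A(w)>0$, it follows that
\begin{equation}\label{eq:inDu}
w\in D_u,\qquad w(z)=\ell(w).
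\end{equation}
Let $v\in V\cup(-V)$. By \eqref{eq:dominate} and \eqref{eq:inDu}, $w+tv\in D$ for small $t>0$. Thus
\[
\ell(w)+tv(z)\le\ell(w+tv)\le\ell(w)+t\ell(v).
\]
So $z\le\ell$ on $V\cup(-V)$, which contradicts \eqref{eq:nolimit}.

(b) Let $X$ be a Hilbert space with an orthonormal basis $(e_u)_{u\in A}$. Define $g(\frac n{n+1}e_u)=Q_{u,n}$ for $u\in A$, $n\in\N$, and $g=\emptyset$ elsewhere. For $w\in D$ we have $\vp_{g,w}\ge-\gamma_A(w)$, and again $D_g=D$. The points of $\dom g$ at distance less than $1$ from $e_u$ are multiples of $e_u$. So $q_{e_u}=\lim_n\gamma_{u,n}$ on $D$ by Lemma \ref{lem:sphere}.

Let $w\in E_g(X)$. The argument for \eqref{eq:inDu}, with $\ell=0$, shows $w\in D_u$ for all $u\in A$. Hence the convex cone $\cone(D-w)$ contains $-A$ as well as $D$. This means $w\in\icr D$, a contradiction.

(c) Let $X=\R^D$ with the product topology and $g(x)=\{z\in Z\mid z\le x\text{ on }D\}$. Each $x^*\in X^*$ is a finite sum $x^*(x)=-\sum_w\lambda_wx(w)$. We have $s(x^*,z^*)=0$ if all $\lambda_w\ge0$ and $z^*=\sum_w\lambda_ww$, and $s(x^*,z^*)=+\infty$ otherwise. So $D_g=D$, and $q_p=p$ on $D$ for every sublinear $p:D\to\R$. By \eqref{eq:criterion}, it suffices to find such a $p$ for which $z\le p$ on $D$ implies $z<p$ on $D\setminus\{0\}$.

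Suppose that $\icr D\ne\emptyset$, and let $m$ be a linear functional on $M$ which is not an evaluation. Choose any norm on $M$. Put $p=m$ on $\icr D$ and $p=m+\|\cdot\|$ on the rest of $D$. This function is sublinear as $D+\icr D\subseteq\icr D$. For the same reason, $z\le p$ implies $z\le m$ on $D$. If $w(z)=p(w)$ with $w\ne0$, then $w\in\icr D$ and $m-z\ge0$ on $\cone(D-w)=M$. Thus $m=z$ on $M$, which was excluded.

Suppose finally that $\icr D=\emptyset$. Choose a family $(u_\alpha)_{\alpha<\mu}$ in $D$, indexed by the least possible cardinal $\mu$, such that $D$ and the $-u_\alpha$ generate $M$ as a convex cone. Then $\mu$ is infinite, for otherwise $\sum_\alpha u_\alpha\in\icr D$. For $\alpha<\mu$, let $K_\alpha$ be the convex cone generated by $D$ and $\{-u_\beta\mid\beta<\alpha\}$, and put $M_\alpha=K_\alpha\cap(-K_\alpha)$. These subspaces increase to $M$, and none equals $M$ by the minimality of $\mu$.

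Let $r(w)=\min\{\alpha\mid w\in M_\alpha\}$. If $w,w'\in D$ and $w+w'\in M_\alpha$, then $-w=w'-(w+w')\in K_\alpha$, so $w\in M_\alpha$. Hence
\[
\forall w,w'\in D:\quad r(w+w')=\max\{r(w),r(w')\}.
\]
By transfinite recursion, choose a Hamel basis of $M$ which contains a basis of each $M_\alpha$. Let $\rho_\alpha(w)$ be the sum of the absolute values of those coordinates of $w$ which belong to basis vectors $e$ with $r(e)\ge\alpha$. The seminorms $\rho_\alpha$ decrease with $\alpha$. For $w\ne0$, we have $\rho_\alpha(w)=0$ if and only if $r(w)<\alpha$. Therefore $p(w)=\rho_{r(w)}(w)$ is sublinear on $D$ and positive on $D\setminus\{0\}$.

Given $w\in D\setminus\{0\}$, there is $w'\in D$ with $r(w')>r(w)$, since $D$ spans $M$. Then $p(w+tw')=tp(w')$ for all $t>0$. Letting $t\to0$, we see that $z\le p$ on $D$ implies $w(z)\le0<p(w)$.
\end{proof}

In the generality of Theorem \ref{thm:old}, condition (c) of Theorem \ref{thm:main} is thus the precise condition on the cone $D_g$. For metrizable $X$, necessity is claimed only under the assumptions on $Z$ and $D$ made in Theorem \ref{thm:converse}. The case $D_g=C^-$ reads as follows. Recall that $C^--C^-=Z^*$ is the dual description of a normal cone $C$ in a Banach space.

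\begin{corollary}
Let $Z$ be a Banach space and let $C$ be closed with $C\cap(-C)=\{0\}$. The following are equivalent.
\begin{enumerate}[(a)]
\item $Z$ is reflexive and $C^--C^-=Z^*$.
\item Formula \eqref{eq:main} holds whenever $X$ is metrizable, $\Omega$ is countable, $\dom g\neq\emptyset$ and $D_g=C^-$.
\item Every proper closed convex $g:\R\to\PP$ with $D_g=C^-$ has an exact direction at each point.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{thm:main} shows that (a) implies (b). An empty index set in \eqref{eq:main} would give $g^{**}\equiv Z$, so (b) implies (c). If (c) holds, then $M=C^--C^-$ is a reflexive Banach space by Theorem \ref{thm:converse}, hence weak$^*$ closed. As $M_\perp=C\cap(-C)=\{0\}$, we obtain $M=Z^*$.
\end{proof}

\begin{remark}
The dense set in Theorem \ref{thm:main}(a) may be meagre in $D_g$. Let $Z=\ell^2$, $C=\ell^2_+$ and $D=C^-$. Define $g$ as in part (a) of the proof of Theorem \ref{thm:converse}, but with $z_n=0$ and with some $u\in A$ having no zero coordinate. By \eqref{eq:inDu}, $E_g(\{1\})$ is covered by the closed sets $u/k+D$, $k\in\N$. These contain no vector of finite support, so they are nowhere dense in $D$.
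\end{remark}

\section{Duality Results}\label{sec:dual}

So far, Proposition \ref{prop:support} has been applied in the space of directions. We now apply it in a space of perturbations. Let $h:X\times Y\to\PP$ be convex with a nonempty domain. The primal value $P(y)=\bigcup_{x\in X}h(x,y)$ is a convex function of $y$. For $y^*\in Y^*$ and $z^*\in C^-\setminus\{0\}$, the dual objective is
\begin{align*}
\Delta(y,y^*,z^*)&=S_{(y^*,z^*,0)}(y)\idif h^*((0,y^*),z^*,0)\\
&=\{z\in Z\mid y^*(y)+z^*(z)\le\vp^*_{P,z^*}(y^*)\}.
\end{align*}
It always contains $\cl(P(y)+H_0(z^*))=H_{\vp_{P,z^*}(y)}(z^*)$. The two sets coincide if $y^*$ is a subgradient of $\vp_{P,z^*}$ at $y$, and for every $y^*$ if $\vp_{P,z^*}(y)=-\infty$.

\begin{theorem}[Fundamental Duality Formula]\label{thm:fund}
Let $Y$ be a Banach space and $Z$ a separable normed space. Assume that $y\mapsto\dist(0,P(y))$ is bounded on a $\sigma$--convex set $A\subseteq\dom P$ whose affine hull is closed and contains $\dom P$. Let $\Gamma_0\subseteq C^-\setminus\{0\}$ be countable. Then for each $y$ in a dense subset of $\dom P$ there are a countable set $\Gamma$ with $\Gamma_0\subseteq\Gamma\subseteq C^-\setminus\{0\}$ and elements $y^*_{z^*}\in Y^*$ such that
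\begin{align*}
\forall z^*\in\Gamma:\quad\cl\bigl(P(y)+H_0(z^*)\bigr)&=\Delta(y,y^*_{z^*},z^*),\\
\cl P(y)&=\bigcap_{z^*\in\Gamma}\Delta(y,y^*_{z^*},z^*).
\end{align*}
\end{theorem}
\begin{proof}
Let $(z_j)$ be dense in $Z$ and put $\delta_j(y)=\dist(z_j,P(y))$. The functions $\delta_j$ and $\vp_{P,z^*}$, $z^*\in\Gamma_0$, are convex, map $\dom P$ into $\R\cup\{-\infty\}$ and are bounded above on $A$. For each such function $\phi$, put $\hat\phi(ty,t)=t\phi(y)$ for $t>0$, and $\hat\phi(0)=0$. This is a sublinear function on the cone $\{0\}\cup\cone(\dom P\times\{1\})$.

The linear hull $W$ of this cone is closed in $Y\times\R$. It is spanned by the $\sigma$--convex set $\hat A=\{(ty,t)\mid0\le t\le1,\ y\in A\}$, on which each $\hat\phi$ is bounded above. Let $y_0\in\dom P$ and $\eps>0$. Apply Proposition \ref{prop:support} with $w_0=(y_0,1)$ and extend the supporting functionals to $Y\times\R$. We obtain a point
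\[
y=\frac{y_0+\eps ta}{1+\eps t},\qquad0\le t\le1,\ a\in A,
\]
at which each $\phi$ equals $-\infty$ or has a subgradient in $Y^*$. As $A$ is bounded, such points are dense in $\dom P$. Fix one of them. The first equation holds for $z^*\in\Gamma_0$.

Let $\delta_j(y)>0$, and let $y_j^*$ be a subgradient of $\delta_j$ at $y$. The convex set
\[
\{(z_j-z,\ \delta_j(y)+y_j^*(y'-y))\mid y'\in Y,\ z\in P(y')\}\subseteq Z\times\R
\]
does not meet the open cone $\{(\zeta,t)\mid\|\zeta\|<t\}$. Separation yields $z_j^*\in Z^*$ with $\|z_j^*\|\le1$ and
\[
\forall y'\in Y,\ \forall z\in P(y'):\quad z_j^*(z_j-z)\ge\delta_j(y)+y_j^*(y'-y).
\]
Taking $y'=y$ shows $z_j^*\in C^-\setminus\{0\}$. Together with $\|z_j^*\|\le1$, it also gives $\vp_{P,z_j^*}(y)=\delta_j(y)-z_j^*(z_j)$. So $y_j^*$ is a subgradient of $\vp_{P,z_j^*}$ at $y$, and
\[
\cl\bigl(P(y)+H_0(z_j^*)\bigr)=\Delta(y,y_j^*,z_j^*)=\{z\in Z\mid z_j^*(z_j-z)\ge\delta_j(y)\}.
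\]
This half--space misses the open ball of radius $\delta_j(y)$ about $z_j$. These balls cover $Z\setminus\cl P(y)$, so we may take $\Gamma=\Gamma_0\cup\{z_j^*\mid\delta_j(y)>0\}$.
\end{proof}

\begin{corollary}[Fenchel--Rockafellar Duality]
Let $X$, $Y$ and $Z$ be Banach spaces, $Z$ separable. Let $T:X\to Y$ be linear and continuous, and let $g:X\to\PP$ and $f:Y\to\PP$ be closed and convex with nonempty domains. If the affine hull of $\dom f-T(\dom g)$ is closed, then the conclusion of Theorem \ref{thm:fund} holds with
\begin{align*}
P(y)&=\bigcup_{x\in X}\bigl(g(x)+f(Tx+y)\bigr),\\
\Delta(y,y^*,z^*)&=S_{(y^*,z^*,0)}(y)\idif\bigl(g^*(-T^*y^*,z^*,0)+f^*(y^*,z^*,0)\bigr).
\end{align*}
\end{corollary}
\begin{proof}
Put $h(x,y)=g(x)+f(Tx+y)$. Then $\vp^*_{P,z^*}(y^*)=\vp^*_{g,z^*}(-T^*y^*)+\vp^*_{f,z^*}(y^*)$, and neither summand is $-\infty$. By Theorem \ref{thm:old}, $\Delta$ has the stated form.

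Let $A_n$ consist of all $y'-Tx$ such that there are $z\in g(x)$ and $z'\in f(y')$ with $\|x\|,\|y'\|,\|z\|,\|z'\|\le n$. Each $A_n$ is a continuous linear image of a bounded closed convex set, and $\dist(0,P(\cdot))\le2n$ on $A_n$. The $A_n$ increase to $\dom P=\dom f-T(\dom g)$. In the notation of the previous proof, $W=\bigcup_nn(\hat A_n-\hat A_n)$, where empty $A_n$ are omitted. By Lemma \ref{lem:baire}, some $\hat A_n$ spans $W$. Then $A_n$ has the same affine hull as $\dom P$, and Theorem \ref{thm:fund} applies.
\end{proof}

The regularity conditions in \cite[Theorems 5.5, 5.6]{Schrage} and \cite[Section 4]{HeydeSchrage} are continuity assumptions, which force $\dom P$ to have an interior point. Those results give strong duality at a prescribed parameter and in all directions. The results of this section complement them. No interior point is required, and the value $\cl P(y)$ is recovered from countably many dual solutions, at the price of an arbitrarily small change of the parameter. This change cannot be avoided, as duality gaps occur already for scalar problems in finite dimensions, where every affine hull is closed.

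\end{document}
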